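\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Example}{Example}
\newtheorem{Remark}{Remark}
\newtheorem{Definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{On the Correlation between Boolean Functions of a Source with Memory and of Its Noisy Copy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Shirani and Pradhan bounded the correlation between Boolean functions of two memoryless sequences in terms of their dependency spectra. We remove the memoryless assumption when the second sequence is the output of a binary symmetric channel with crossover probability $\epsilon$. After extending the dependency spectrum to sources with memory, we prove that their bound holds within a factor $1/2$ for every source of full support. For Gibbs sources with interactions of bounded order and bounded total strength per symbol, and for small $\epsilon$, the factor improves to $1-O(\epsilon)$, and correlation decays in the effective length $\lambda$ as $(1-2\epsilon)^{(1-O(\epsilon))\lambda}$. These estimates are uniform in the blocklength, require no mixing condition, and are asymptotically tight. For finite-order Markov sources with transition probabilities bounded away from zero, and small $\epsilon$, we also prove exponential decay when length is measured by polynomial degree.
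\end{abstract}

\section{Introduction}
Two agents observe correlated strings $X^n$ and $Y^n$. They cannot communicate, and each must output one bit. How often can the two bits agree? This question underlies distributed compression and the generation of common randomness \cite{YT}. In coding problems the agents also have to process long blocks, so one needs to know how much agreement is lost by doing so.

For memoryless sources, Witsenhausen \cite{Wit} showed that the correlation of the outputs never exceeds the maximal correlation of one pair of symbols. Shirani and Pradhan \cite{SP} brought the length of the functions into the bound. They decompose $e(X^n)$ and $f(Y^n)$ into orthogonal components indexed by $\mathbf i\in\{0,1\}^n$. The variances $\bP_{\mathbf i}$ and $\bQ_{\mathbf i}$ of the components form the \emph{dependency spectra}, and the Hamming weight $N_{\mathbf i}$ is the \emph{effective length} of a component. With $\epsilon=P(X\ne Y)$, their theorem bounds both $P(e\neq f)$ and $P(e=f)$ from below by
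\begin{equation}
2\Big(\sum_{\mathbf i}\bP_{\mathbf i}\Big)^{1/2}\Big(\sum_{\mathbf i}\bQ_{\mathbf i}\Big)^{1/2}-2\sum_{\mathbf i}(1-2\epsilon)^{N_{\mathbf i}}\sqrt{\bP_{\mathbf i}\bQ_{\mathbf i}}.
\label{eq:SP}
\end{equation}
Mossel \cite{Mos} had proved the corresponding componentwise estimate on general product spaces, with the maximal correlation in place of $1-2\epsilon$. Bounds for prescribed output probabilities \cite{YT} and for small influences \cite{EMR} are also known. All of these results concern independent symbols.

The results we know for dependent symbols assume that the dependence is weak. Peyre \cite{Pey} extended the tensorization of maximal correlation to weakly dependent systems, without a notion of length. Approximate orthogonal decompositions exist on high-dimensional expanders \cite{KO,GLL}, and influence inequalities hold for rapidly mixing fields \cite{KLMM}.

In this paper, $X^n$ has memory and $Y^n$ is its image through a binary symmetric channel. We show that \eqref{eq:SP} survives within a factor $1/2$ for every source of full support. Our main result concerns Gibbs sources with bounded interactions, including those with long-range order. For small $\epsilon$, the factor becomes $1-O(\epsilon)$, and the exponential decay in the effective length persists with an asymptotically exact exponent. For independent uniform bits there is no loss, and we recover \eqref{eq:SP}. To our knowledge, these are the first bounds of this form for sources with memory.

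The argument has three steps. First, we define effective lengths as the eigenvalues of the total influence form. Next, we express the channel exactly through the discrete derivatives of all orders. Finally, a commutator estimate compares this expression with the exponential of the influence form. The last step combines commutation in the manner of Bakry and \'Emery \cite{BE} with the time-dependent analytic norms of Foias and Temam \cite{FT}.

Section \ref{sec:not} fixes notation, and Section \ref{sec:spec} constructs the spectrum. The results are stated in Section \ref{sec:main}, and Section \ref{sec:con} concludes. The longer proofs are in the Appendix.

\section{Notation}\label{sec:not}
Symbols take values in $\{-1,1\}$, and Boolean functions take values in $\{0,1\}$. We abbreviate $X^n,Y^n$ to $X,Y$. The law $\mu$ of $X$ has full support. The string $Y$ is obtained by flipping each symbol independently with probability $\epsilon\in(0,1/2)$. We write $\rho=1-2\epsilon=\mathrm e^{-t}$, $\tilde e=e-\E e(X)$ and $\tilde f=f-\E f(Y)$.

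Functions on $\{-1,1\}^n$ are identified with multilinear polynomials $g=\sum_Ig_Ix^I$, where $x^I=\prod_{i\in I}x_i$. The operator $\tau_K$ flips the arguments in $K$. We set $\partial_ig=x_i(g-\tau_ig)/2$ and $\partial_J=\prod_{i\in J}\partial_i$. The channel operator $T:L_2(Y)\to L_2(X)$ and its adjoint are
\[
Tf(x)=\E(f(Y)|X=x)=f(\rho x),\qquad T^*g(y)=\E(g(X)|Y=y).
\]
Note that $T$ is invertible and preserves degrees.

Quadratic forms are identified with self-adjoint operators and ordered as usual. If $0<A\le B$, then $B^{-1}\le A^{-1}$, $\ln A\le\ln B$, and $A^\theta\le B^\theta$ for $\theta\in[0,1]$. The last fact is the L\"owner--Heinz inequality \cite{Bha}.

\section{The Dependency Spectrum of a Source with Memory}\label{sec:spec}
We begin with the class of sources for which our bounds are sharp.

\begin{Definition}
Write $\ln\mu=\sum_I\Phi_Ix^I$. We call $X$ an $(m,\beta)$-source if $\Phi_I=0$ whenever $|I|>m$, and $\sum_{I\ni i}|\Phi_I|\le\beta$ for every $i$.
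\end{Definition}

\begin{Example}\label{ex:class}
Independent uniform bits have $\beta=0$. A Markov source of order $\ell$, not necessarily stationary, with $P(x_i|x_1,\dots,x_{i-1})\ge b>0$ is an $(m,\beta)$-source with $m=\ell+1$ and $\beta=m2^m\ln(1/b)$. Ising models with bounded couplings and fields on graphs of bounded degree qualify with $m=2$, at every positive temperature. So does the Curie--Weiss model.
\end{Example}

In \cite{SP}, the parity of the symbols in $J$ has effective length $|J|$. This is also the total influence of $x^J$, whatever the source, which suggests the following definition.

\begin{Definition}
Let $H_X$ be the operator on $L_2(X)$ of the form $\cE_X(g)=\sum_i\E(\partial_ig(X))^2$. Fix an orthonormal eigenbasis $\varphi_0=1,\varphi_1,\dots,\varphi_{2^n-1}$ of $H_X$. The eigenvalue $\lambda_k$ is the effective length of $\varphi_k$. The form $\cE_Y$ and the operator $H_Y$ are defined in the same way from $Y$.
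\end{Definition}

Measuring frequency by the eigenvalues of a Dirichlet form is standard. The difficulty is that the channel is not the semigroup of this form: in general it changes the law of the string and does not respect the eigenspaces. For the second agent we therefore orthonormalize the estimates $\E(\varphi_k(X)|Y)$. Put
\[
\Lambda=(TT^*)^{1/2},\qquad W=T^*\Lambda^{-1},\qquad \chi_k=W\varphi_k .
\]
Then $W$ is unitary, $T=\Lambda W^*$, and $(\chi_k)$ is an orthonormal basis of $L_2(Y)$ with $\chi_0=1$. This basis does not depend on $e$ or $f$.

\begin{Definition}[Dependency Spectrum]
The dependency spectra of $e$ and $f$ are
\[
\bP_k=\big(\E\, e(X)\varphi_k(X)\big)^2,\qquad \bQ_k=\big(\E f(Y)\chi_k(Y)\big)^2,\qquad k\ge1 .
\]
\end{Definition}

\begin{Example}\label{ex:iid}
Let the $X_i$ be i.i.d.\ with variance $\sigma^2$. The products $\prod_{i\in J}(X_i-\E X_i)/\sigma$ form an eigenbasis, with eigenvalues $|J|/\sigma^2$. The $\chi_k$ are the corresponding normalized products for $Y$. Hence $\bP$ and $\bQ$ are exactly the spectra of \cite{SP}, and for uniform bits the effective lengths agree as well.
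\end{Example}

The link between the channel and the derivatives is the family of forms
\[
\cS^X_r(g)=\sum_{J\subset[1,n]}(\mathrm e^{2r}-1)^{|J|}\,\E(\partial_Jg(X))^2,\qquad r\ge0 .
\]
They are nondecreasing and convex in $r$. The forms $\cS^Y_r$ are defined likewise.

\begin{Lemma}\label{lem:pars}
For every real function $f$, $\E f(Y)^2=\cS^X_t(Tf)$. Equivalently, $(TT^*)^{-1}=\cS^X_t$.
\end{Lemma}
\begin{IEEEproof}
This is Parseval's identity for a biased product measure. Given $X=x$, we have
\[
f(Y)=\sum_J(\partial_Jf)(\rho x)\prod_{j\in J}(Y_j-\rho x_j),
\]
and the factors $Y_j-\rho x_j$ are independent and centered, with variance $1-\rho^2$. Also $(\partial_Jf)(\rho x)=\rho^{-|J|}\partial_JTf(x)$. Square and average.
\end{IEEEproof}

\section{Correlation Preservation under Memory}\label{sec:main}
Let $e$ and $f$ be arbitrary Boolean functions. Define
\[
C_k=(1-2\epsilon)^{\lambda_k},\qquad \sB=\sum_{k\ge1}\Big(\bP_k+\bQ_k-2C_k\sqrt{\bP_k\bQ_k}\Big).
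\]

\begin{Theorem}\label{th:main}
1) For every source of full support and every $\epsilon\in(0,1/2)$,
\[
\sB/2\le P(e(X)\ne f(Y))\le1-\sB/2 .
\]
2) There are $\gamma\ge0$ and $\epsilon_0>0$, depending only on $(m,\beta)$ and satisfying $\gamma\epsilon_0\le1/2$, such that for every $(m,\beta)$-source and every $\epsilon\le\epsilon_0$,
\begin{equation}
(1-\gamma\epsilon)\sB\le P(e(X)\ne f(Y))\le1-(1-\gamma\epsilon)\sB .
\label{eq:main1}
\end{equation}
More precisely,
\begin{equation}
|\Cov(e,f)|\le\sum_kC_k\sqrt{\bP_k\bQ_k}+\Big(\sum_k(C_k^{1-\gamma\epsilon}-C_k)\bP_k\Big)^{1/2}\Big(\sum_k(C_k^{1-\gamma\epsilon}-C_k)\bQ_k\Big)^{1/2}.
\label{eq:main2}
\end{equation}
For fixed $m$, $\gamma=O(\beta)$ as $\beta\to0$. For $\beta=0$ we have $\gamma=0$, and every $\epsilon<1/2$ is allowed.
\end{Theorem}

\begin{Remark}
By Example \ref{ex:iid} and the arithmetic--geometric mean inequality, the case $\beta=0$ implies \eqref{eq:SP} for the doubly symmetric source. In general, the correction in \eqref{eq:main2} itself decays exponentially in the effective length.
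\end{Remark}

Part 2) rests on the following two-sided estimate. Since $\ip{g}{TT^*g}=\|\E(g(X)|Y)\|^2$, it determines how well any function of one string can be estimated from the other.

\begin{Theorem}\label{th:op}
Under the assumptions of Theorem \ref{th:main}, part 2), and with $\eta=\gamma\epsilon$,
\[
\rho^{2(1+\eta)H_X}\le TT^*\le\rho^{2(1-\eta)H_X},\qquad \rho^{2(1+\eta)H_Y}\le T^*T\le\rho^{2(1-\eta)H_Y}.
\]
\end{Theorem}

It follows that the lengths which we assigned to $f$ agree on average with those defined from $Y$ alone. It also follows that each agent may use its own operator.

\begin{Corollary}\label{cor}
Under the same assumptions, $\sum_k\lambda_k\bQ_k$ is within a factor $\frac{1+\eta}{1-\eta}$ of $\cE_Y(f)$, and
\begin{equation}
\Cov(e,f)^2\le\ip{\tilde e}{\rho^{(1-\eta)H_X}\tilde e}\,\ip{\tilde f}{\rho^{(1-\eta)H_Y}\tilde f}.
\label{eq:intr}
\end{equation}
\end{Corollary}

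Boolean functions attain the lower bound in \eqref{eq:main1} asymptotically, for every source in the class.

\begin{Proposition}\label{pr:par}
Fix $m,\beta$ and $\theta>0$. Consider any sequence of $(m,\beta)$-sources with $\epsilon\to0$. Let $e=f$ be the parity of the symbols in a set $J$ with $\epsilon|J|\to\theta$. Then $P(e\ne f)$ and $\sB$ both tend to $(1-\mathrm e^{-2\theta})/2$.
\end{Proposition}

\begin{Example}
Take a single biased bit, so that $\lambda=\lambda_1=1/\Var X_1>1$. By Lemma \ref{lem:pars}, the nontrivial eigenvalue of $TT^*$ is $(1+(\mathrm e^{2t}-1)\lambda)^{-1}$. Its logarithm is $-2t\lambda\,(1-(\lambda-1)t+O(t^2))$. Hence $\eta$ in Theorem \ref{th:op} cannot be $o(\epsilon)$. For fixed $t$ and $\lambda\to\infty$ the eigenvalue decays only like $1/\lambda$, so exponential decay requires some restriction on the source.
\end{Example}

For Markov sources, length can also be measured by counting symbols. Let $\cP_d$ be the space of polynomials of degree at most $d$, which is the span of the functions of at most $d$ symbols. For $d\ge1$, let $\bP^{(d)}$ be the squared norm of the projection of $e$ on $\cP_d\ominus\cP_{d-1}$ in $L_2(X)$. Define $\bQ^{(d)}$ from $f$ in $L_2(Y)$ in the same way. For a memoryless source, $\bP^{(d)}=\sum_{N_{\mathbf i}=d}\bP_{\mathbf i}$.

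\begin{Theorem}\label{th:markov}
Let $X$ be a Markov source of order $\ell\ge1$ with $P(x_i|x_1,\dots,x_{i-1})\ge b>0$. There are $c,c',\epsilon_1>0$, depending only on $(\ell,b)$, such that for $\epsilon\le\epsilon_1$,
\[
\Cov(e,f)^2\le\Big(\sum_{d\ge1}\mathrm e^{-c\epsilon d}\bP^{(d)}\Big)\Big(\sum_{d\ge1}\mathrm e^{-c\epsilon d}\bQ^{(d)}\Big).
\]
Conversely, every real $g\in\cP_d$ satisfies $\|\E(g(X)|Y)\|^2\ge\mathrm e^{-c'\epsilon d}\|g\|^2$.
\end{Theorem}

In particular, suppose that either output is independent of every set of fewer than $d$ of its own input symbols. Then the correlation coefficient of the outputs is at most $\mathrm e^{-c\epsilon d/2}$, for every blocklength. This applies to $f$ even though $Y$ is in general not Markov.

\section{Conclusion}\label{sec:con}
For small noise, the tradeoff between effective length and correlation requires only that the interactions in the source be bounded. Neither independence nor mixing is needed. We treated only the binary symmetric channel, and we made no attempt to optimize $\gamma$ or $\epsilon_0$. We leave open the sharp form for other channels and for large noise, as well as the extension of Theorem \ref{th:markov} to random fields.

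\appendices
\section{Comparison of the Forms $\cS_r$ with the Influence Operator}
Let $X$ be an $(m,\beta)$-source with $\beta>0$. Flip each symbol at rate $1/2$, and let $\mu_s$ be the law of the string at time $s$. Thus $X\sim\mu_0$, $Y\sim\mu_t$, and $\dot\mu_s=\frac12\sum_i(\tau_i\mu_s-\mu_s)$. For the law $\mu_s$ put
\[
R_i=\tau_i\mu_s/\mu_s,\qquad v_i=x_i(R_i-1),\qquad D=\sum_ix_i\partial_i,\qquad V=\sum_iv_i\partial_i .
\]
Norms, $\cE$, $H$ and $\cS_r$ refer to this law. From $\E(R_ig)=\E(\tau_ig)$ we get
\begin{equation}
H=\tfrac14\sum_i(1+R_i)(1-\tau_i)=D+V/2 .
\label{eq:H}
\end{equation}
The inequality $\tau_i\mu\le\mathrm e^{2\beta}\mu$ is preserved by the channel, which is a positive operator commuting with $\tau_i$. Hence, at all times,
\begin{equation}
\|\tau_Kg\|\le\mathrm e^{\beta|K|}\|g\|.
\label{eq:shift}
\end{equation}

For $a\ge1$ let $|g|_a=\sum_I|g_I|a^{|I|}$ and $|g|_{a,j}=\sum_{I\ni j}|g_I|a^{|I|}$. Define
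\[
A=1+\mathrm e^\beta,\quad L=\beta(4A)^m,\quad\kappa=\mathrm e^{2L+2},\quad\Gamma=4AL\mathrm e^{2L},\quad t_*=\min\Big\{\frac{\ln2}{\kappa},\frac1{12},\frac1{48\Gamma}\Big\}.
\]
The first lemma is a quantitative version of the known fact that Gibbs measures remain Gibbs for a short time \cite{EFHR}.

\begin{Lemma}\label{lem:loc}
For $s\le t_*$ and every $j$, both $|R_j-1|_A$ and $\sum_i|R_i|_{A,j}$ are at most $2L\mathrm e^{2L}$. Consequently $|v_j|_A\le\Gamma$ and $\sum_i|v_i|_{A,j}\le\Gamma$.
\end{Lemma}
\begin{IEEEproof}
We have $|gh|_a\le|g|_a|h|_a$ and $|gh|_{a,j}\le|g|_{a,j}|h|_a+|g|_a|h|_{a,j}$. It follows that $|\mathrm e^g|_{a,j}\le|g|_{a,j}\mathrm e^{|g|_a}$. Let $\Phi=\ln\mu_s$, so that $R_i=\exp(-2\sum_{I\ni i}\Phi_Ix^I)$. If $\max_i|\Phi|_{a,i}\le M$, then
\begin{equation}
|R_j-1|_a\le2M\mathrm e^{2M},\qquad\sum_i|R_i|_{a,j}\le2\mathrm e^{2M}\sum_{I\ni j}|I||\Phi_I|a^{|I|}.
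\label{eq:R}
\end{equation}

Let $a(s)=4A\mathrm e^{-\kappa s}$, which is at least $2A$ on $[0,t_*]$. The Lipschitz functions $s\mapsto|\Phi|_{a(s),j}$ are at most $L$ at $s=0$. Since $\dot\Phi=\frac12\sum_i(R_i-1)$, as long as they are all at most $L+1$ we have, almost everywhere,
\[
\frac{d}{ds}|\Phi|_{a(s),j}\le(\mathrm e^{2L+2}-\kappa)\sum_{I\ni j}|I||\Phi_I|a(s)^{|I|}=0 .
\]
So they never exceed $L$. Now apply \eqref{eq:R} with $a=A$ and $M=L$, using $|I|A^{|I|}\le(2A)^{|I|}$. The bounds on the $v_i$ follow from the two product rules.
\end{IEEEproof}

\begin{Lemma}\label{lem:comm}
For $s\le t_*$, $0\le w\le1$ and every $g$,
\[
\sum_Jw^{|J|}\,\big|\ip{\partial_Jg}{[\partial_J,V]g}\big|\le\Gamma\sum_J|J|w^{|J|}\|\partial_Jg\|^2 .
\]
\end{Lemma}
\begin{IEEEproof}
Iterating the rule $\partial_j(gh)=g\,\partial_jh+(\partial_jg)\tau_jh$ gives
\[
[\partial_J,V]g=\sum_i\sum_{\emptyset\ne K\subset J}(\partial_Kv_i)\,\tau_K\partial_{J\setminus K}\partial_ig .
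\]
The terms with $i\in J\setminus K$ vanish. For the others let $J'=(J\setminus K)\cup\{i\}$, and note that $|J'|\le|J|$. Put $c_{iK}=\mathrm e^{\beta|K|}\|\partial_Kv_i\|_\infty$. By \eqref{eq:shift} and $w\le1$, the triple $(J,i,K)$ contributes at most
\[
\tfrac12c_{iK}\big(w^{|J|}\|\partial_Jg\|^2+w^{|J'|}\|\partial_{J'}g\|^2\big).
\]

We have $\|\partial_Kv_i\|_\infty\le\sum_{I\supset K}|(v_i)_I|$ and $\sum_{K\subset I}\mathrm e^{\beta|K|}=A^{|I|}$. Lemma \ref{lem:loc} therefore gives
\[
\sum_i\sum_{K\ni j}c_{iK}\le\Gamma\quad\text{for each }j,\qquad\sum_Kc_{iK}\le\Gamma\quad\text{for each }i.
\]
For fixed $J$, the set $K$ contains some $j\in J$, so the coefficients $c_{iK}$ sum to at most $|J|\Gamma$. For fixed $J'$, the triple is determined by $i\in J'$ and $K$, so they sum to at most $|J'|\Gamma$.
\end{IEEEproof}

\begin{Lemma}\label{lem:flow}
Let $t\le t_*$ and $8\Gamma t\le\delta\le1/6$.
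\\1) For each law $\mu_{s'}$ with $s'\le t_*$, and for $0\le s\le2t$, we have $\cS_{(1-\delta)s}\le\mathrm e^{2sH}\le\cS_{(1+\delta)s}$.
\\2) $\cS^Y_{(1-\delta)t}\le(T^*T)^{-1}\le\cS^Y_{(1+\delta)t}$.
\end{Lemma}
\begin{IEEEproof}
We treat two evolutions together. In the first, the law $\mu_{s'}$ is fixed and $g_s=\mathrm e^{-sH}g_0$ for $s\le2t$.

In the second, the law is $\mu_s$ for $s\le t$, and $g_s$ is the conditional expectation of $g_0(X)$ given the string at time $s$. Here $g_s\mu_s$ satisfies the same equation as $\mu_s$, so
\[
\dot g_s=\tfrac12\sum_iR_i(\tau_ig_s-g_s)=-(D+V)g_s .
\]
For a fixed function $h$, the change of law contributes
\[
\frac d{ds}\|h\|^2=\frac12\sum_i\E\big((\tau_ih)^2-h^2\big)=2\ip{h}{(D+V)h}-2\cE(h),
\]
because $2\ip h{(D+V)h}=\sum_i\E\big(\tau_ih\,(\tau_ih-h)\big)$.

Since $[\partial_J,D]=|J|\partial_J$, both evolutions satisfy
\[
\frac d{ds}\|\partial_Jg_s\|^2=-2\cE(\partial_Jg_s)-2|J|\,\|\partial_Jg_s\|^2-\xi\ip{\partial_Jg_s}{[\partial_J,V]g_s},
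\]
with $\xi=1$ in the first case, by \eqref{eq:H}, and $\xi=2$ in the second. Let $F(s,r)=\cS_r(g_s)$, $w=\mathrm e^{2r}-1$, and
\[
G=\sum_J|J|w^{|J|-1}\|\partial_Jg_s\|^2=\sum_Jw^{|J|}\cE(\partial_Jg_s).
\]
Then $\partial F/\partial r=2(1+w)G$. For $w\le1$, Lemma \ref{lem:comm} gives
\[
\Big|\frac{\partial F}{\partial s}+\frac{\partial F}{\partial r}\Big|\le2\Gamma wG\le2\Gamma r\,\frac{\partial F}{\partial r}.
\]

On the lines $r=(1\pm\delta)s$ we have $r\le4t\le1/3$, so $w\le1$ and $2\Gamma r\le\delta$. Thus $F$ is nonincreasing along $r=(1-\delta)s$ and nondecreasing along $r=(1+\delta)s$. That is,
\[
\cS_{(1-\delta)s}(g_s)\le\|g_0\|^2\le\cS_{(1+\delta)s}(g_s).
\]
In the first evolution $g_0=\mathrm e^{sH}g_s$, which gives 1). In the second $g_0=(T^*)^{-1}g_t$, which gives 2).
\end{IEEEproof}

\section{Proof of Theorem \ref{th:op} and Corollary \ref{cor}}
If $\beta=0$, then $H_X=H_Y=D$ and $T=\rho^D$, so the theorem holds with $\gamma=0$ for all $\epsilon$. Otherwise set $\gamma=72\Gamma$, $\epsilon_0=t_*/3$ and $\delta=\eta/3$. For $\epsilon\le\epsilon_0$ we have $t\le3\epsilon\le t_*$ and $8\Gamma t\le\delta\le1/6$.

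By Lemma \ref{lem:pars} and part 2) of Lemma \ref{lem:flow}, each of $(TT^*)^{-1}$ and $(T^*T)^{-1}$ lies between $\cS_{(1-\delta)t}$ and $\cS_{(1+\delta)t}$ on its own space. By part 1),
\[
\exp\Big(2t\,\frac{1-\delta}{1+\delta}H\Big)\le\cS_{(1-\delta)t},\qquad\cS_{(1+\delta)t}\le\exp\Big(2t\,\frac{1+\delta}{1-\delta}H\Big).
\]
Both fractions lie in $[1-\eta,1+\eta]$. Taking inverses proves the theorem.

For the corollary, note that $W^*(T^*T)W=TT^*$. Taking logarithms in the theorem shows that $-\frac1{2t}\ln(TT^*)$ lies between $(1-\eta)H$ and $(1+\eta)H$, both for $H=H_X$ and for $H=W^*H_YW$. Evaluating at $W^*f$ gives the first claim.

Next let $t'=(1-\eta)t$. The theorem gives $\|\mathrm e^{t'H_X}T\|\le1$ and $\|T\mathrm e^{t'H_Y}\|\le1$. By the three-lines theorem applied to $z\mapsto\mathrm e^{zt'H_X}T\mathrm e^{(1-z)t'H_Y}$, the norm at $z=1/2$ is at most one. Since $\Cov(e,f)=\ip{\tilde e}{T\tilde f}$, this proves \eqref{eq:intr}.\hfill$\blacksquare$

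\section{Proof of Theorem \ref{th:main}}
Let $C=\rho^{H_X}$ and $h=W^*\tilde f$. The squared coordinates of $\tilde e$ and $h$ in the basis $(\varphi_k)$ are $\bP_k$ and $\bQ_k$, and $\Cov(e,f)=\ip{\tilde e}{\Lambda h}$. Moreover,
\begin{equation}
P(e\ne f)=\E(e-f)^2\ge\E(\tilde e-\tilde f)^2,\qquad P(e=f)=\E(e+f-1)^2\ge\E(\tilde e+\tilde f)^2.
\label{eq:prob}
\end{equation}

\textbf{Part 1:} By Lemma \ref{lem:pars}, $\Lambda^{-2}=\cS_t^X\ge1+2tH_X$, so $\Lambda\le(1+2tH_X)^{-1/2}$. We claim that $(1+2x)^{-1/2}\le(1+\mathrm e^{-x})/2$ for $x\ge0$. This is clear for $x\ge2$. For $x\le2$,
\[
1-\frac1{\sqrt{1+2x}}\ge\frac{2x}{2+3x}\ge\frac x{2+x}\ge\frac{1-\mathrm e^{-x}}2 .
\]
Hence $1-\Lambda\ge(1-C)/2$. Also $1+\Lambda\ge1\ge(1+C)/2$. Therefore
\begin{align*}
\E(\tilde e\mp\tilde f)^2&=\tfrac12\ip{\tilde e\pm h}{(1-\Lambda)(\tilde e\pm h)}+\tfrac12\ip{\tilde e\mp h}{(1+\Lambda)(\tilde e\mp h)}\\
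&\ge\tfrac12\big(\|\tilde e\|^2+\|h\|^2\mp2\ip{\tilde e}{Ch}\big)\ge\sB/2,
\end{align*}
and \eqref{eq:prob} completes this part.

\textbf{Part 2:} Theorem \ref{th:op} and the L\"owner--Heinz inequality give $C^{1+\eta}\le\Lambda\le C^{1-\eta}$. Put $\Xi=C^{1-\eta}-C$. Convexity of $\theta\mapsto C^\theta$ gives $C-C^{1+\eta}\le\Xi\le\eta(1-C)$. Thus
\begin{equation}
-\Xi\le\Lambda-C\le\Xi\le\eta(1-C).
\label{eq:Xi}
\end{equation}
It follows that $|\ip{\tilde e}{(\Lambda-C)h}|\le\|\Xi^{1/2}\tilde e\|\,\|\Xi^{1/2}h\|$, which proves \eqref{eq:main2}. Twice the last term of \eqref{eq:main2} is at most $\eta\sum_k(1-C_k)(\bP_k+\bQ_k)\le\eta\sB$. So $\E(\tilde e\mp\tilde f)^2\ge(1-\eta)\sB$, and \eqref{eq:main1} follows from \eqref{eq:prob}.\hfill$\blacksquare$

\section{Proof of Proposition \ref{pr:par}}
We may assume $\beta>0$. Clearly $P(e\ne f)=(1-\rho^{|J|})/2$, which has the stated limit. Let $g=x^J$. By \eqref{eq:H}, $(H-|J|)g=\frac g2\sum_{i\in J}(R_i-1)$ under either law. Also
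\[
|\E(R_j-1)(R_i-1)|=|\E(\tau_jR_i-R_i)|\le2|R_i|_{A,j}.
\]
Lemma \ref{lem:loc} now gives $\|(H-|J|)g\|^2=O(|J|)$. The function $\lambda\mapsto\rho^\lambda$ is $t$-Lipschitz on $[0,\infty)$ and $t|J|^{1/2}\to0$. Hence $\ip g{\rho^Hg}\to\mathrm e^{-2\theta}$ for both $H_X$ and $H_Y$.

By \eqref{eq:Xi} and its counterpart for $(T^*T)^{1/2}=W\Lambda W^*$, we have $\|WCW^*-\rho^{H_Y}\|\le2\eta$. Therefore
\[
\sB\ge\sum_k(1-C_k)(\bP_k+\bQ_k)=\tfrac14\ip g{(1-C)g}+\tfrac14\ip g{(1-WCW^*)g}\to\frac{1-\mathrm e^{-2\theta}}2 .
\]
The matching upper bound on $\sB$ is \eqref{eq:main1}.\hfill$\blacksquare$

\section{Proof of Theorem \ref{th:markov}}
Take $(m,\beta)$ from Example \ref{ex:class}. All constants below depend only on $(\ell,b)$. Let $N_X$ be the operator on $L_2(X)$ which vanishes on constants and equals $d$ on $\cP_d\ominus\cP_{d-1}$. Define $N_Y$ likewise. Lemma \ref{lem:flow}, with $t_*$ in place of $t$ and $\delta=1/6$, gives
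\begin{equation}
\mathrm e^{rH}\le\cS_r\le\mathrm e^{3rH},\qquad r\le t_*,
\label{eq:crude}
\end{equation}
for every law $\mu_{s'}$ with $s'\le t_*$.

\textbf{Step 1:} We show that $\mathrm e^{aN_X}\le\cS^X_{t_*}$ for some $a>0$. We pass to independent seeds and return by conditional expectation, a device used for low-degree approximation in \cite{CGMV}.

Cut $X$ into blocks $Z_1,\dots,Z_M$ of length $\ell$, the last possibly shorter, and let $Z_0$ be constant. This is a first-order chain with transition probabilities at least $p=b^\ell$. Take independent variables $U_j(z)$, distributed as $Z_j$ given $Z_{j-1}=z$. Put $U_j=(U_j(z))_z$, and realize the chain as $Z_j=U_j(Z_{j-1})$. On functions of one $U_j$ use the Hilbert norm $\|F\|_u^2=\E F^2+u\Var F$. The tensor product of these norms is
\[
\|F\|_u^2=\sum_S(1+u)^{|S|}\,\E F_S^2,
\]
where $F=\sum_SF_S$ is the Efron--Stein decomposition in $U_1,\dots,U_M$.

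For a measure $\pi$ on ordered pairs of distinct block values, define the forms
\[
\pi[h]=\sum_{y\neq y'}\pi(y,y')(h(y)-h(y'))^2,\qquad q_z^\pi[h]=h(z)^2+\pi[h].
\]
Let $\omega$ be the counting measure. There is $\alpha>0$ such that, on one block,
\begin{equation}
q_z^{\alpha\omega}[h]\le\sum_J(\mathrm e^{2t_*}-1)^{|J|}(\partial_Jh(z))^2\quad\text{for all }z\text{ and }h.
\label{eq:block}
\end{equation}
Indeed, after $h(z)^2$ is subtracted, both sides are positive definite modulo constants. Set $\zeta=\alpha p^2/40$ and $u=\min\{p/4,\,p\zeta4^{-\ell}/2\}$. We claim that for each $j$ there is a measure $\pi_j$ of mass at most $\zeta$ such that, for all $g$,
\begin{equation}
\|g(Z_1,\dots,Z_j)\|_u^2\le\E\big(q_{Z_1}^{\alpha\omega}\otimes\dots\otimes q_{Z_{j-1}}^{\alpha\omega}\otimes q_{Z_j}^{\pi_j}\big)[g].
\label{eq:ind}
\end{equation}

The case $j=0$ is trivial. Inequalities between forms persist under tensoring with a positive semidefinite form. So the case $j-1$ applies to $g(z_1,\dots,z_{j-1},U_j(z_{j-1}))$, viewed as a function with values in the Hilbert space of functions of $U_j$. For the same reason, it then suffices to prove the following for each $z$ and each real function $h$ of two blocks, where $G(y)=h(y,U_j(y))$:
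\begin{equation}
\|G(z)\|_u^2+\sum_{y\ne y'}\pi_{j-1}(y,y')\|G(y)-G(y')\|_u^2\le\E\big(q_z^{\alpha\omega}\otimes q_{U_j(z)}^{\pi_j}\big)[h].
\label{eq:two}
\end{equation}
Let $h_z=h(z,\cdot)$ and $\Delta=\sum_y\omega[h(\cdot,y)]$. The right side is at least $\E G(z)^2+\pi_j[h_z]+\alpha p\Delta$. On the left, $\|G(z)\|_u^2\le\E G(z)^2+u\,\omega[h_z]$. Since $|G(y)-h_z(U_j(y))|\le\sqrt\Delta$, we also have
\[
\|G(y)-G(y')\|_u^2\le(1+p/4)^2\,\E\big(h_z(U_j(y))-h_z(U_j(y'))\big)^2+40\Delta/p .
\]
Move each pair $(y,y')$ to $(U_j(y),U_j(y'))$, and let $\pi'$ be the resulting image of $\pi_{j-1}$ with its diagonal removed. As $40\zeta/p=\alpha p$, inequality \eqref{eq:two} holds with $\pi_j=u\omega+(1+p/4)^2\pi'$. The two entries coincide with probability at least $p$, and $(1+p/4)^2(1-p)\le1-p/2$. So $\pi_j$ has mass at most $u4^\ell+(1-p/2)\zeta\le\zeta$. This proves \eqref{eq:ind}.

Since $\zeta\le\alpha$, \eqref{eq:block} and \eqref{eq:ind} give $\|F\|_u^2\le\cS^X_{t_*}(g)$ for $F=g(X)$. Given $X$, the $U_j$ are independent, and the law of $U_j$ depends only on $(Z_{j-1},Z_j)$. Hence $\E(F_S|X)\in\cP_{2\ell|S|}$, and for all $k\ge0$,
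\[
\operatorname{dist}_{L_2(X)}(g,\cP_{2\ell k})^2\le\sum_{|S|>k}\E F_S^2 .
\]
Summation by parts yields $\ip g{(1+u)^{N_X/(2\ell)}g}\le\|F\|_u^2$, which completes the step.

\textbf{Step 2:} We bound $\cS_t^X$ on $\cP_d$.Let $I$ be a residue class modulo $\ell+1$. Given the symbols outside $I$, those in $I$ are independent, with variances at least some $\sigma^2>0$. Expanding $g\in\cP_d$ in the conditional product basis gives
\[
\sum_{J\subset I}\|\partial_Jg\|^2\le(1+\sigma^{-2})^d\|g\|^2 .
\]
Derivatives of $g$ stay in $\cP_d$, so we may apply this to the $\ell+1$ classes in turn. This gives $\cS^X_{t_*}(g)\le\sum_J\|\partial_Jg\|^2\le K^d\|g\|^2$, where $K=(1+\sigma^{-2})^{\ell+1}$. For $t\le t_*/3$, Jensen's inequality and \eqref{eq:crude} now give
\begin{equation}
\cS_t^X(g)\le\ip g{\mathrm e^{3tH_X}g}\le K^{3td/t_*}\|g\|^2 .
\label{eq:bern}
\end{equation}
By Lemma \ref{lem:pars} and the Cauchy--Schwarz inequality, $\|T^*g\|^2\ge\|g\|^4/\cS_t^X(g)$. This proves the converse statement of the theorem.

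\textbf{Step 3:} We transfer Step 1 to $Y$.

Choose $\epsilon_1\le\epsilon_0$ so that $t\le t_*/3$ and $K^{3t/t_*}\le\mathrm e^{a/2}$ whenever $\epsilon\le\epsilon_1$. For $h\in L_2(Y)$, decompose $g=Th=\sum_jg_j$ along the eigenspaces of $N_X$. Let $\Theta=\cS_{t_*}^X(g)-\|g\|^2$. Step 1 gives $(\mathrm e^{aj}-1)\|g_j\|^2\le\Theta$. Since $T^{-1}$ preserves degrees, Lemma \ref{lem:pars} and \eqref{eq:bern} show that for $d\ge0$,
\[
\operatorname{dist}_{L_2(Y)}(h,\cP_d)\le\sum_{j>d}\cS_t^X(g_j)^{1/2}\le\sum_{j>d}\mathrm e^{aj/4}\|g_j\|\le K_1\mathrm e^{-ad/4}\sqrt\Theta .
\]
Consequently $\ip h{(\mathrm e^{aN_Y/4}-1)h}\le K_2\Theta$ for some constant $K_2\ge1$.

By Lemma \ref{lem:pars}, $\cS^X_{t_*+t}(g)$ and $\cS^Y_{t_*}(h)$ both equal the squared norm of $x\mapsto h(\mathrm e^{t_*}x)$ under $\mu_{t_*+t}$. Convexity of $r\mapsto\cS_r^X(g)$ therefore gives
\[
\Theta\le\cS_{t_*+t}^X(g)-\cS_t^X(g)=\cS_{t_*}^Y(h)-\|h\|^2 .
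\]
Since $\mathrm e^{x/K_2}-1\le(\mathrm e^x-1)/K_2$ for $x\ge0$, we obtain $\mathrm e^{a'N_Y}\le\cS_{t_*}^Y$ with $a'=a/(4K_2)$.

\textbf{Step 4:} By Steps 1 and 3 and \eqref{eq:crude}, we have $\mathrm e^{a'N}\le\mathrm e^{3t_*H}$ for both strings. Apply the L\"owner--Heinz inequality with exponent $\epsilon/(3t_*)$, and take inverses. With $c=a'/(3t_*)$, and using $(1-\eta)t\ge\epsilon$, we get
\[
\rho^{(1-\eta)H}\le\mathrm e^{-\epsilon H}\le\mathrm e^{-c\epsilon N}.
\]
Substituting this in \eqref{eq:intr} proves the theorem.\hfill$\blacksquare$

\begin{thebibliography}{99}
\bibitem{YT} L.~Yu and V.~Y.~F. Tan, ``Common information, noise stability, and their extensions,'' \emph{Found. Trends Commun. Inf. Theory}, 2022, arXiv:2211.01788.
\bibitem{Wit} H.~S. Witsenhausen, ``On sequences of pairs of dependent random variables,'' \emph{SIAM J. Appl. Math.}, vol.~28, pp.~100--113, 1975.
\bibitem{SP} F.~Shirani and S.~S. Pradhan, ``On the correlation between Boolean functions of sequences of random variables,'' arXiv:1702.01353, 2017.
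\bibitem{Mos} E.~Mossel, ``Gaussian bounds for noise correlation of functions,'' \emph{Geom. Funct. Anal.}, vol.~19, pp.~1713--1756, 2010.
\bibitem{EMR} R.~Eldan, D.~Mikulincer, and P.~Raghavendra, ``Noise stability on the Boolean hypercube via a renormalized Brownian motion,'' arXiv:2208.06508, 2022.
\bibitem{Pey} R.~Peyre, ``Tensorizing maximal correlations,'' preprint, 2010.
\bibitem{KO} T.~Kaufman and I.~Oppenheim, ``High order random walks: Beyond spectral gap,'' \emph{Combinatorica}, vol.~40, 2020.
\bibitem{GLL} T.~Gur, N.~Lifshitz, and S.~Liu, ``Hypercontractivity on high dimensional expanders,'' in \emph{Proc. ACM STOC}, 2022.
\bibitem{KLMM} F.~Koehler, N.~Lifshitz, D.~Minzer, and E.~Mossel, ``Influences in mixing measures,'' in \emph{Proc. ACM STOC}, 2024.
\bibitem{BE} D.~Bakry and M.~\'Emery, ``Diffusions hypercontractives,'' in \emph{S\'eminaire de Probabilit\'es XIX}, 1985, pp.~177--206.
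\bibitem{FT} C.~Foias and R.~Temam, ``Gevrey class regularity for the solutions of the Navier--Stokes equations,'' \emph{J. Funct. Anal.}, vol.~87, pp.~359--369, 1989.
\bibitem{Bha} R.~Bhatia, \emph{Matrix Analysis}. Springer, 1997.
\bibitem{EFHR} A.~C.~D. van Enter, R.~Fern\'andez, F.~den Hollander, and F.~Redig, ``Possible loss and recovery of Gibbsianness during the stochastic evolution of Gibbs measures,'' \emph{Commun. Math. Phys.}, vol.~226, pp.~101--130, 2002.
\bibitem{CGMV} G.~Chandrasekaran, J.~Gaitonde, A.~Moitra, and A.~Vasilyan, ``Learning $\mathsf{AC}^0$ under graphical models,'' preprint, 2026.
\end{thebibliography}
\end{document}
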